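\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\filt}{\boldsymbol{\mathcal{F}}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\define}{\;\stackrel{\Delta}{=}\;}

\title{On the Equivalence of Momentum and Standard\\
Stochastic Gradient Methods: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
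\maketitle

\begin{abstract}
A theorem of Yuan, Ying, and Sayed (2016) states that, for smooth and strongly
convex risks and small constant step-sizes, the stochastic heavy-ball and
Nesterov methods follow the standard stochastic gradient method run with a
re-scaled step-size $\mu$. The mean-square distance between the iterates is
$O(\mu^{3/2})$ at every time instant and $O(\mu^2)$ in steady-state. This
article gives a self-contained proof that consists of three one-step
inequalities and an induction. The proof needs no fourth-order moments, no
Lipschitz condition on the Hessian, and no preliminary stability analysis of
the momentum method. It also gives a stronger conclusion: the mean-square
distance is $O(\mu^2)$ uniformly in time, with explicit constants, and this
order cannot be improved.
\end{abstract}

\section{Introduction}

Many online learning tasks take the form
\begin{equation}\label{eq:problem}
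\min_{w\in\mathbb{R}^M}\ J(w)\define \bE_{\btheta}[Q(w;\btheta)],
\end{equation}
where the loss $Q$ is known but the data $\btheta$ are seen only through a
stream of samples $\btheta_i$. Boldface letters denote random quantities. The
standard stochastic gradient method with constant step-size $\mu>0$ uses one
sample per iteration:
\begin{equation}\label{eq:sgd}
\bx_i=\bx_{i-1}-\mu\nabla_w Q(\bx_{i-1};\btheta_i),\qquad i\ge 0.
\end{equation}
For a smooth, strongly convex risk and small $\mu$, the iterates approach the
minimizer $w^o$ exponentially fast, up to a mean-square error of size $O(\mu)$.

\subsection{Acceleration Methods}

The heavy-ball method \citep{polyak} and Nesterov's method \citep{nesterov} add
to each step a fraction $\beta\in[0,1)$ of the previous one. Let $\bw_i$ be the
iterates of either method with step-size $\mu_m$. Run \eqref{eq:sgd} from the
same initial point, on the same samples, with
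\begin{equation}\label{eq:rescale}
\mu=\frac{\mu_m}{1-\beta}.
\end{equation}
The main theorem of \citet[Theorem 11]{yys} states that, for small $\mu$ and
all $i\ge0$,
\begin{equation}\label{eq:yys}
\bE\|\bw_i-\bx_i\|^2=O\left(
\frac{\delta^2\sigma_s^2\, i^2\tau^{i+1}\mu^{3/2}}{(1-\beta)\nu^{5/2}}
+\left[\frac{(\delta^2+\gamma^2)\rho^{i+1}}{(1-\beta)^2}
+\frac{\delta^2\sigma_s^4}{(1-\beta)\nu^2}\right]\mu^2\right).
\end{equation}
Here $\nu,\delta$ are curvature bounds and $\gamma,\sigma_s$ are noise levels,
all defined in Section~\ref{sec:sgd}, while $\rho=1-\mu\nu/2$ and
$\tau=\sqrt{1-\mu\nu/4}$. That work concludes that the distance is
$O(\mu^{3/2})$ for every $i$ and $O(\mu^2)$ as $i\to\infty$.

The original proof occupies nine appendices. Two changes remove most of it.

First, the original proof linearizes each algorithm around $w^o$, which
produces two different Hessian matrices. Controlling their difference calls for
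a Lipschitz Hessian and for fourth-order moment bounds on both algorithms and
on the distance between them. We instead linearize along the segment that joins
the two points at which the algorithms evaluate their gradients. Only one
matrix appears, and second-order moments suffice.

Second, the original proof begins by establishing the stability of the momentum
method through a matrix recursion, and deduces from it that the momentum steps
are small. We bound these steps in terms of the distance to the standard
iterate, which is being estimated anyway. Small steps keep the two algorithms
close, and closeness keeps the steps small, so a single induction gives both
facts.

The outcome is Theorem~\ref{thm:main}. Under weaker assumptions, it gives
\eqref{eq:yys} without its first term, and therefore
\begin{equation}\label{eq:uniform}
\sup_{i\ge0}\ \bE\|\bw_i-\bx_i\|^2=O(\mu^2).
\end{equation}

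\subsection{Related Works in the Literature}

Relation \eqref{eq:rescale} appears in the study of momentum
least-mean-squares (LMS) filters by \citet{tugay}, and \citet{wiegerinck}
studied the equivalence for general risks in a continuous-time limit. The
closest work to this one is \citet{yys}. We take from it the problem, the
unified form of the two momentum methods, and the change of variables in
Section~\ref{sec:momentum}. It also obtains the order $\mu^2$ for LMS, where
the Hessian is constant, through an inequality of the same type as
\eqref{eq:a} below. The same change of variables was used in convergence proofs
by \citet{ghadimi} and \citet{yang}.

The other tools are also known. Viewing an algorithm as a gradient method whose
gradients are evaluated at a nearby point is the perturbed iterate approach of
\citet{mania}. The identity behind Lemma~\ref{lem:step} is the quadratic case
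of the three-point identity of \citet{chen}, and a related ``perturbed strong
convexity'' inequality is used by \citet{scaffold}. Inequality \eqref{eq:c} is
classical \citep[Lemma 3.1]{sayed}. Bounds similar to \eqref{eq:b} are found in
\citet{yys} and \citet{gallon}. Our contribution is to combine these tools so
that the estimates close on one another. Everything that we use is proved
below.

Several later works address neighboring questions. \citet{liu} show that the
momentum and standard methods obey convergence bounds of the same order.
\citet{wang} compare their distributions without assuming convexity, over
$O(1/\mu)$ iterations and, near a manifold of minimizers, over $O(1/\mu^2)$
iterations. \citet{lee} are the nearest in technique. They drive two heavy-ball
trajectories with the same samples and, in the same coordinates, treat each
step as a perturbed stochastic gradient contraction, with no condition on the
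Hessian. Their contraction theorem shows that the momentum method forgets its
initial state. We are not aware of a proof of \eqref{eq:yys} other than the
original one.

\subsection{Outline of Paper}

Section~\ref{sec:sgd} states the conditions on the risk and the noise, together
with an inequality for one gradient step. Section~\ref{sec:momentum} writes the
momentum method as a first-order recursion. Section~\ref{sec:equiv} states the
equivalence theorem and shows that it contains the original one. The proofs are
in Appendices~\ref{app:step}--\ref{app:main}.

\section{Stochastic Gradient Algorithms}\label{sec:sgd}

\begin{assumption}[\bf Conditions on risk function]\label{ass:risk}
There are constants $0<\nu\le\delta$ such that $J$ is twice differentiable with
$\nu I_M\le\nabla^2J(w)\le\delta I_M$ for all $w$.
\end{assumption}

Let $\{\filt_i\}_{i\ge-2}$ be a filtration such that the iterates of both
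algorithms up to time $i$ are $\filt_i$-measurable. The common initial point
$\bx_{-1}$ is $\filt_{-2}$-measurable, and we suppose that
$R^2\define\bE\|\bx_{-1}-w^o\|^2$ is finite. The gradient noise is
\[
\bs_i(w)\define\nabla_wQ(w;\btheta_i)-\nabla J(w).
\]

\begin{assumption}[\bf Conditions on gradient noise]\label{ass:noise}
There are constants $\gamma,\sigma_s\ge0$ such that, for every $i\ge-1$ and
every $\filt_{i-1}$-measurable $\bw$,
\[
\bE[\bs_i(\bw)\,|\,\filt_{i-1}]=0,\qquad
\bE[\|\bs_i(\bw)\|^2\,|\,\filt_{i-1}]\le\gamma^2\|\bw-w^o\|^2+\sigma_s^2 .
\]
\end{assumption}

\noindent If $\by$ and $\bn$ are square-integrable, $\by$ is
$\filt_{i-1}$-measurable, and $\bE[\bn\,|\,\filt_{i-1}]=0$, then
\begin{equation}\label{eq:orth}
\bE\|\by+\bn\|^2=\bE\|\by\|^2+\bE\|\bn\|^2 .
\end{equation}
Since $\|\nabla J(w)\|\le\delta\|w-w^o\|$, it follows for
$\filt_{i-1}$-measurable $\bw$ that
\begin{equation}\label{eq:grad}
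\bE\|\nabla_wQ(\bw;\btheta_i)\|^2\le(\delta^2+\gamma^2)\,\bE\|\bw-w^o\|^2+\sigma_s^2 .
\end{equation}
In particular, all the iterates in this article are square-integrable.

The next lemma compares two noiseless steps. One starts at $x$ and uses the
gradient at $x$. The other starts at $z$ but uses the gradient at a third point
$\psi$.

\begin{lemma}[\bf Perturbed gradient step]\label{lem:step}
Under Assumption~\ref{ass:risk}, for all $z,\psi,x\in\mathbb{R}^M$ and $\mu>0$,
\begin{align}
&\big\|z-x-\mu[\nabla J(\psi)-\nabla J(x)]\big\|^2\nonumber\\
&\qquad\le(1-\mu\nu)\|z-x\|^2+\mu\delta\|z-\psi\|^2
-\mu(\nu-\mu\delta^2)\|\psi-x\|^2 .\label{eq:step}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

\noindent For small $\mu$, the last term will absorb the state-dependent part
of the gradient noise.

\section{Momentum Acceleration}\label{sec:momentum}

\subsection{Momentum Stochastic Gradient Method}

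In the form given by \citet{yys}, the momentum method is, for $i\ge0$,
\begin{align}
\bpsi_{i-1}&=\bw_{i-1}+\beta_1(\bw_{i-1}-\bw_{i-2}),\label{eq:mom1}\\
\bw_i&=\bpsi_{i-1}-\mu_m\nabla_wQ(\bpsi_{i-1};\btheta_i)
+\beta_2(\bpsi_{i-1}-\bpsi_{i-2}),\label{eq:mom2}
\end{align}
and it starts from
\begin{equation}\label{eq:init}
\bw_{-2}=\bpsi_{-2}=\bx_{-1},\qquad
\bw_{-1}=\bw_{-2}-\mu_m\nabla_wQ(\bw_{-2};\btheta_{-1}).
\end{equation}
The pair $(\beta_1,\beta_2)$ is $(0,\beta)$ for the heavy-ball method and
$(\beta,0)$ for Nesterov's method. In the first case $\bpsi_j=\bw_j$ for all
$j$, and in the second case we substitute \eqref{eq:mom1} into
\eqref{eq:mom2}. Both cases give
\begin{equation}\label{eq:mom}
\bw_i-\bw_{i-1}=\beta(\bw_{i-1}-\bw_{i-2})-\mu_m\nabla_wQ(\bpsi_{i-1};\btheta_i).
\end{equation}

\subsection{First-Order Recursion}

For $i\ge-1$, introduce the scaled step and the extrapolated iterate
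\begin{equation}\label{eq:vz}
\bv_i\define\frac{\bw_i-\bw_{i-1}}{1-\beta},\qquad
\bz_i\define\bw_i+\beta\bv_i=\bw_{i-1}+\bv_i .
\end{equation}
In the notation of \citet{yys}, these are $-\check{\bw}_i$ and
$w^o-\widehat{\bw}_i$. The two expressions for $\bz_i$ show that
$\bz_i-\bz_{i-1}=\bv_i-\beta\bv_{i-1}$. Dividing \eqref{eq:mom} by $1-\beta$
and using \eqref{eq:rescale}, we therefore get, for $i\ge0$,
\begin{align}
\bv_i&=\beta\bv_{i-1}-\mu\nabla_wQ(\bpsi_{i-1};\btheta_i),\label{eq:v}\\
\bz_i&=\bz_{i-1}-\mu\nabla_wQ(\bpsi_{i-1};\btheta_i).\label{eq:z}
\end{align}
Thus $\bz_i$ follows the standard recursion \eqref{eq:sgd}, except that its
gradient is evaluated at $\bpsi_{i-1}$. The offset
$\bz_i-\bpsi_i=[\beta-\beta_1(1-\beta)]\bv_i$ equals $\beta\bv_i$ or
$\beta^2\bv_i$, so that
\begin{equation}\label{eq:offset}
\|\bz_i-\bpsi_i\|\le\|\bv_i\|,\qquad i\ge-1 .
\end{equation}

\section{Equivalence in the General Case}\label{sec:equiv}

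\subsection{Equivalence Result}

To compare trajectories, we need the two algorithms to see similar noise when
they are close to each other.

\begin{assumption}[\bf Smoothness of gradient noise]\label{ass:lip}
There is a constant $\xi\ge0$ such that, for all $i\ge0$,
\[
\bE[\|\bs_i(\bpsi_{i-1})-\bs_i(\bx_{i-1})\|^2\,|\,\filt_{i-1}]
\le\xi\,\|\bpsi_{i-1}-\bx_{i-1}\|^2 .
\]
\end{assumption}

\noindent The only smallness condition on the step-size is
\begin{equation}\label{eq:small}
0<\mu\le\frac{(1-\beta)\,\nu}{6(\delta^2+\gamma^2+\xi)} .
\end{equation}
We follow three quantities: the distance between the algorithms, the size of
the momentum step, and the error of the standard method. They are
\[
a_i\define\bE\|\bz_i-\bx_i\|^2,\qquad
b_i\define\bE\|\bv_i\|^2,\qquad
c_i\define\bE\|\bx_i-w^o\|^2 .
\]

\begin{lemma}[\bf One-step inequalities]\label{lem:three}
Under Assumptions~\ref{ass:risk}--\ref{ass:lip} and conditions
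\eqref{eq:rescale} and \eqref{eq:small}, for all $i\ge0$,
\begin{align}
a_i&\le(1-\mu\nu)\,a_{i-1}+\mu\delta\,b_{i-1},\label{eq:a}\\
b_i&\le\beta\,b_{i-1}+\frac{3\mu^2(\delta^2+\gamma^2)}{1-\beta}
\,(a_{i-1}+b_{i-1}+c_{i-1})+\mu^2\sigma_s^2,\label{eq:b}\\
c_i&\le(1-\mu\nu)\,c_{i-1}+\mu^2\sigma_s^2 .\label{eq:c}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:three}.\end{proof}

\noindent By \eqref{eq:c}, $c_i$ stays bounded. By \eqref{eq:b}, $b_i$ stays of
order $\mu^2$ as long as the three quantities are bounded. By \eqref{eq:a},
$a_i$ inherits this order. The proof of the theorem verifies these three
statements together.

\begin{theorem}[\bf Equivalence for general risks]\label{thm:main}
Let $\beta\in[0,1)$, and let $\bx_i$ and $\bw_i$ be generated by
\eqref{eq:sgd} and \eqref{eq:mom1}--\eqref{eq:init}, with step-sizes that
satisfy \eqref{eq:rescale} and \eqref{eq:small}. Under
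Assumptions~\ref{ass:risk}--\ref{ass:lip}, for all $i\ge0$,
\begin{equation}\label{eq:main}
\bE\|\bw_i-\bx_i\|^2\le 36\,\frac{\delta}{\nu}
\left[\frac{(\delta^2+\gamma^2)R^2\rho^{i+1}}{(1-\beta)^2}
+\frac{\sigma_s^2}{1-\beta}\right]\mu^2,
\end{equation}
where $\rho=1-\mu\nu/2$. The bound also holds with the factor $\delta/\nu$
replaced by $1+\mu\delta(i+1)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\noindent Since $0<\rho<1$, the theorem implies the uniform bound
\eqref{eq:uniform}, and also
\begin{equation}\label{eq:ss}
\limsup_{i\to\infty}\,\bE\|\bw_i-\bx_i\|^2
\le\frac{36\,\delta\,\sigma_s^2}{(1-\beta)\,\nu}\,\mu^2 .
\end{equation}

\subsection{Interpretation of Equivalence Result}

\paragraph{The original theorem.}
Our hypotheses follow from those of \citet[Theorem 11]{yys}.
Assumptions~\ref{ass:risk} and~\ref{ass:noise} are their Assumptions 1 and 2,
and the latter follows from their fourth-order Assumption 3 by Jensen's
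inequality. Assumption~\ref{ass:lip} is the second-order half of their
Assumption 5. We use neither its fourth-order half nor their Lipschitz
condition on the Hessian.

As for the conclusion, the right-hand side of \eqref{eq:main} is at most $C$
times the $\mu^2$ term of \eqref{eq:yys}, where
\[
C=36\max\left\{\frac{\delta R^2}{\nu},\ \frac{\nu}{\delta\sigma_s^2}\right\}
\]
and the second entry is omitted when $\sigma_s=0$. This constant does not
depend on $i$, $\mu$, or $\beta$. Hence \eqref{eq:yys} holds even without its
first term. Removing that term matters for uniformity in time. The maximum of
$i^2\tau^{i+1}$ over $i$ is of order $(\mu\nu)^{-2}$, so \eqref{eq:yys} alone
does not give $O(\mu^{3/2})$ with a constant independent of $i$. That uniform
statement does follow from \eqref{eq:uniform}.

\paragraph{The quadratic case.}
Both versions of \eqref{eq:main} hold, so it holds with the smaller of the two
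factors. Bound this minimum by $1+\mu\delta(i+1)$ in the transient term and by
$\delta/\nu$ in the noise term. This gives
\begin{align}
\bE\|\bw_i-\bx_i\|^2\le\ &36\left[
\frac{(\delta^2+\gamma^2)R^2\rho^{i+1}}{(1-\beta)^2}
+\frac{\delta\sigma_s^2}{(1-\beta)\nu}\right]\mu^2\nonumber\\
&+\frac{36\,\delta(\delta^2+\gamma^2)R^2(i+1)\rho^{i+1}}{(1-\beta)^2}\,\mu^3 .
\label{eq:fine}
\end{align}
The transient $\mu^2$ term is now free of $\delta/\nu$, as it is in
\eqref{eq:yys}. Moreover, \eqref{eq:fine} matches, term by term, the sharper
bound that \citet[Theorem 8]{yys} prove separately for LMS, and it saves a
factor $\delta/\nu$ in the last two terms. LMS is covered because, for
independent and identically distributed regressors $\bu_i$ with covariance
$R_u$, Assumption~\ref{ass:lip} holds with
$\xi=\bE\|R_u-\bu_i\bu_i\tran\|^2$.

\paragraph{Sharpness.}
Take $M=1$ and $Q(w;\theta)=\nu w^2/2+\theta w$, with independent samples
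$\btheta_i$ equal to $\pm\sigma_s$ with equal probability. The assumptions hold
with $\delta=\nu$ and $\gamma=\xi=0$. By \eqref{eq:sgd} and \eqref{eq:mom}, the
difference $\bw_i-\bx_i$ is the sum of an $\filt_{i-1}$-measurable term and
$(\mu-\mu_m)\btheta_i=\beta\mu\btheta_i$. Hence, by \eqref{eq:orth},
\[
\bE|\bw_i-\bx_i|^2\ge\beta^2\sigma_s^2\mu^2,\qquad i\ge0 .
\]
For $\beta>0$, the powers of $\mu$ and $\sigma_s$ in \eqref{eq:ss} are
therefore exact. The example also shows that the constant hidden in
\eqref{eq:yys}, where $\sigma_s^4$ appears, has to depend on $\sigma_s$, as $C$
does.

\section{Conclusion}

The equivalence between momentum and standard stochastic gradient methods
follows from second-order moments alone, once the two algorithms are compared
directly with each other. Three scalar inequalities then bound their
mean-square distance by $O(\mu^2)$ at all times. The same argument covers the
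heavy-ball and Nesterov methods, quadratic and general risks, and the transient
and steady-state phases.

\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Let $e=z-x$ and $d=\psi-x$. Then $\nabla J(\psi)-\nabla J(x)=Hd$, where the
matrix $H=\int_0^1\nabla^2J(x+td)\,dt$ is symmetric and satisfies
$\nu I_M\le H\le\delta I_M$. Since $e-d=z-\psi$,
\[
2e\tran Hd=e\tran He+d\tran Hd-(e-d)\tran H(e-d)
\ge\nu\|e\|^2+\nu\|d\|^2-\delta\|z-\psi\|^2 .
\]
Substituting this into
$\|e-\mu Hd\|^2\le\|e\|^2-2\mu\,e\tran Hd+\mu^2\delta^2\|d\|^2$ gives
\eqref{eq:step}. \qed

\section{Proof of Lemma~\ref{lem:three}}\label{app:three}

In each recursion we write $\nabla_wQ=\nabla J+\bs_i$ and separate the noise by
\eqref{eq:orth}. Condition \eqref{eq:small} ensures that
$\mu(\delta^2+\gamma^2+\xi)\le\nu$.

Subtracting \eqref{eq:sgd} from \eqref{eq:z} gives
\[
\bz_i-\bx_i=\bz_{i-1}-\bx_{i-1}-\mu[\nabla J(\bpsi_{i-1})-\nabla J(\bx_{i-1})]
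-\mu[\bs_i(\bpsi_{i-1})-\bs_i(\bx_{i-1})].
\]
By Lemma~\ref{lem:step}, inequality \eqref{eq:offset}, and
Assumption~\ref{ass:lip},
\[
a_i\le(1-\mu\nu)a_{i-1}+\mu\delta\,b_{i-1}
-\mu(\nu-\mu\delta^2-\mu\xi)\,\bE\|\bpsi_{i-1}-\bx_{i-1}\|^2,
\]
which proves \eqref{eq:a}. Likewise, since $\nabla J(w^o)=0$,
Lemma~\ref{lem:step} with $(z,\psi,x)=(\bx_{i-1},\bx_{i-1},w^o)$ and
Assumption~\ref{ass:noise} give
\[
c_i\le(1-\mu\nu)c_{i-1}-\mu(\nu-\mu\delta^2-\mu\gamma^2)\,c_{i-1}+\mu^2\sigma_s^2,
\]
which proves \eqref{eq:c}.

Convexity of the squared norm gives
$\|\beta v+y\|^2\le\beta\|v\|^2+\|y\|^2/(1-\beta)$. Applying this to
\eqref{eq:v} with $y=-\mu\nabla J(\bpsi_{i-1})$, and using
Assumption~\ref{ass:noise}, we get
\[
b_i\le\beta\,b_{i-1}
+\mu^2\Big(\frac{\delta^2}{1-\beta}+\gamma^2\Big)\bE\|\bpsi_{i-1}-w^o\|^2
+\mu^2\sigma_s^2 .
\]
Finally,
$\bpsi_{i-1}-w^o=(\bpsi_{i-1}-\bz_{i-1})+(\bz_{i-1}-\bx_{i-1})+(\bx_{i-1}-w^o)$,
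so \eqref{eq:offset} gives
$\bE\|\bpsi_{i-1}-w^o\|^2\le3(b_{i-1}+a_{i-1}+c_{i-1})$. This proves
\eqref{eq:b}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Define
\[
\eta\define\frac{\mu^2(\delta^2+\gamma^2)}{(1-\beta)^2},\qquad
r_i\define\eta R^2\rho^{i+1}+\frac{\mu^2\sigma_s^2}{1-\beta},\quad i\ge-1,
\]
so that the right-hand side of \eqref{eq:main} is $36(\delta/\nu)r_i$. Since
$\nu\le\delta$, condition \eqref{eq:small} gives
\begin{equation}\label{eq:consequences}
\mu\nu\le\mu\delta\le\frac{1-\beta}{6},\qquad
(1-\beta)\eta\le\frac{\mu\nu}{6},\qquad\text{and hence}\qquad
\eta\le\frac{\nu}{36\delta}.
\end{equation}
From the definition of $r_i$ we have $\rho\,r_{i-1}\le r_i$ and
$\mu^2\sigma_s^2\le(1-\beta)r_{i-1}$. We claim that, for all $i\ge-1$,
\begin{equation}\label{eq:claim}
a_i\le12\,\frac{\delta}{\nu}\,r_i,\qquad b_i\le6\,r_i,\qquad \eta\,c_i\le r_i .
\end{equation}

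By \eqref{eq:init} and \eqref{eq:vz},
$\bz_{-1}-\bx_{-1}=\bv_{-1}=-\mu\nabla_wQ(\bx_{-1};\btheta_{-1})$. Therefore
$a_{-1}=b_{-1}\le r_{-1}$ by \eqref{eq:grad}. Also
$\eta c_{-1}=\eta R^2\le r_{-1}$, so the claim holds at $i=-1$.

Suppose it holds at $i-1$. Then
$\eta(a_{i-1}+b_{i-1}+c_{i-1})\le(\tfrac13+\tfrac16+1)r_{i-1}=\tfrac32r_{i-1}$,
and Lemma~\ref{lem:three} together with \eqref{eq:consequences} gives
\begin{align*}
a_i&\le\Big[12\,\frac{\delta}{\nu}(1-\mu\nu)+6\mu\delta\Big]r_{i-1}
=12\,\frac{\delta}{\nu}\,\rho\,r_{i-1},\\
b_i&\le\Big[6\beta+\frac92(1-\beta)+(1-\beta)\Big]r_{i-1}
=6\Big[1-\frac{1-\beta}{12}\Big]r_{i-1}\le6\rho\,r_{i-1},\\
\eta\,c_i&\le\big[1-\mu\nu+(1-\beta)\eta\big]r_{i-1}\le\rho\,r_{i-1}.
\end{align*}
Since $\rho\,r_{i-1}\le r_i$, this proves \eqref{eq:claim}. Now
$\bw_i-\bx_i=(\bz_i-\bx_i)-\beta\bv_i$, so
\[
\bE\|\bw_i-\bx_i\|^2\le2a_i+2b_i\le36\,\frac{\delta}{\nu}\,r_i,
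\]
which is \eqref{eq:main}.

For the last assertion, note that $\rho\ge11/12$, so $6\le7\rho$. Then
\eqref{eq:a} and \eqref{eq:claim} give
$a_i\le\rho\,(a_{i-1}+7\mu\delta\,r_{i-1})$. Starting from $a_{-1}\le r_{-1}$,
we obtain $a_i\le[1+7\mu\delta(i+1)]\,r_i$ by induction, and hence
$2a_i+2b_i\le14\,[1+\mu\delta(i+1)]\,r_i$. \qed

\end{document}
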